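# Maximizing Influence with Bounded Recurrence in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ohsaka, Yamaguchi, Kakimura, and Kawarabayashi proved that the influence spread in the time-varying independent cascade model is monotone and submodular when no edge probability increases with time. We extend their theorem to probabilities that may rise again. We introduce a recurrence parameter $\Lambda$, which is zero in their setting, and prove that the spread is within a factor $\gamma=\mathrm e^{-\Lambda}$ of a monotone submodular function. This factor is optimal. The condition $\Lambda=0$ is strictly weaker than time decay, and it characterizes the edges that can be added to time-decaying networks without ever destroying submodularity. For exponential delays of rate at most $r$ and a deadline $T$, arbitrary probabilities give $\Lambda\le rT$. Given access to the edge decompositions that certify $\Lambda$, we achieve the expected approximation ratio $\gamma(1-\mathrm e^{-\min\{2,1/\gamma\}})-\epsilon$ in polynomial time. Up to $\epsilon$, this is at least 0.79 times a ratio that is NP-hard to exceed. With a sufficiently large constant multiple of the seed budget, the ratio $\gamma-\epsilon$ is achievable and $\gamma+\epsilon$ is NP-hard for every $\Lambda>0$.

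## 1 Introduction

A viral marketing campaign recruits a few people and relies on them to reach many others. Kempe et al. [11] modeled the choice of these people as the *influence maximization problem*: select at most $k$ seeds in a network so that the expected number $\sigma$ of activated vertices is as large as possible. In the *independent cascade (IC)* and *linear threshold (LT)* models, $\sigma$ is monotone and submodular, which yields a $(1-1/\mathrm e-\epsilon)$-approximation.

Ohsaka et al. [14] introduced time-varying versions of these models, called TV-IC and TV-LT. Influence crosses an edge after a random delay, and its strength depends on the arrival time. Their main theorem states that $\sigma$ remains monotone and submodular if all strengths are nonincreasing in time. They also showed by example that an increase can destroy submodularity, and they left influence maximization in that case as a future direction. We take up this question, starting from two observations.

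*Recurring Influence.* Interest in a topic often returns after it has faded [5], and user activity follows daily cycles. A single rebound on a single edge already puts a network outside the theorem of [14].

*The Cost of Being Early.* A vertex has one attempt on each edge, so an early activation may waste that attempt in a quiet period. Bounding this loss by a constant on each edge gives a guarantee that deteriorates exponentially with path length. We instead charge the loss to the time interval during which the edge is in use. Along a path these intervals do not overlap, so the total loss is controlled independently of the size and depth of the network.

### 1.1 Contributions

We define a bound $\Lambda$ on the *recurrence* of a network (Definition 2) and write $\gamma=\mathrm e^{-\Lambda}$. The main theorem of [14] is contained in the case $\Lambda=0$. Our results are as follows.

- **Time-varying IC model (Sect. 3):** If the recurrence is at most $\Lambda$, there is a monotone submodular $\bar\sigma$ with $\gamma\bar\sigma\le\sigma\le\bar\sigma$, and the factor $\gamma$ cannot be improved. We also give a necessary and sufficient condition for an edge type to preserve submodularity in all networks whose other edges are time-decaying. Some oscillating probabilities satisfy it.
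- **Time-varying LT model (Sect. 4):** The same two-sided bound holds for TV-LT networks of recurrence at most $\Lambda$ in which the peak weights entering each vertex sum to at most one.
- **Algorithms (Sect. 5):** Given access to the decompositions in Definition 2, a sketching algorithm achieves the ratio $\gamma(1-1/\mathrm e-\epsilon)$ in essentially the running time of [14]. A second, polynomial-time algorithm achieves $\gamma(1-\mathrm e^{-C\min\{2,1/\gamma\}})-\epsilon$ in expectation with $Ck$ seeds, for any integer $C\ge1$.
- **Hardness (Sect. 6):** In the TV-IC model with $\Lambda>0$, the ratio $\gamma+\epsilon$ is NP-hard even with $Ck$ seeds for any constant $C$. Moreover, every edge type that violates our condition makes some ratio strictly below $1-1/\mathrm e$ NP-hard.

## 2 Related Work

The closest work is [14]. We borrow its use of a uniform number on each edge to fix an outcome of the diffusion, and its reverse search over latest activation times. For models without time dependence, the submodularity theorem of [11] was extended to submodular threshold functions by Mossel and Roch [13] and to higher-order differences by Chen [4]. These results do not address strengths that rise with time.

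It is known that early activation can be harmful on temporal networks. Gayraud et al. [9] showed that a transient IC model on evolving graphs is neither monotone nor submodular, in contrast to a persistent variant. Erkol et al. [7] examined such violations empirically. Bounding an objective by submodular functions is the *sandwich* method of Lu et al. [12], whose guarantee depends on the instance. We are not aware of an earlier guarantee for rising TV-IC probabilities that is independent of the graph. Our FIFO condition is a version of *stochastic consistency*, introduced for route planning by Wellman et al. [18], in which an edge may also fail.

On the algorithmic side, we use the sketching method of Borgs et al. [2] in the form of IMM [3, 17]. Seddighin [16] and Zhang [19] recently removed the factor $k$ from its running time in static models. That question is separate from ours, and we do not improve running times. Our second algorithm adapts the convex rounding idea of Dughmi et al. [6] to an objective that is not submodular. Our reductions build on Feige's hardness proof for maximum coverage [8].

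## 3 Time-Varying IC Model with Recurrence

### 3.1 Model Definition

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ edges. Each edge $e$ has a random delay $d_e\ge0$, possibly deterministic, and a measurable function $p_e:[0,\infty)\to[0,1]$. The seeds become active at time $0$. When $u$ becomes active at time $s$, each edge $e=(u,v)$ makes one attempt. The attempt arrives at time $s+d_e$ and succeeds with probability $p_e(s+d_e)$, independently of other edges. A vertex becomes active at its first successful arrival. Simultaneous arrivals are handled in a fixed order.

Let $\sigma(A)$ be the expected number of vertices activated from the seed set $A$, and let $\mathrm{OPT}=\max_{|A|\le k}\sigma(A)$, where $k\ge1$. We call $e$ *decaying* if $p_e$ is nonincreasing. In [14], every edge is decaying.

The process depends on $e$ only through its *kernel*
$$K_e(s,B)=\mathbb E\big[p_e(s+d_e)\,\mathbf 1\{s+d_e\in B\}\big].$$
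This is the probability that an attempt started at time $s$ succeeds at a time in $B$. More generally, a kernel is any measurable family of measures $K(s,\cdot)$ on $[s,\infty)$ of total mass at most one, where the missing mass represents failure. The process is defined in the same way for arbitrary kernels.

**Definition 1 (FIFO kernel).** A kernel $K$ is *FIFO* (first in, first out) if $K(s,[0,T])$ is nonincreasing in $s$ for every $T$.

**Definition 2 (Recurrence).** A network has *recurrence at most $\Lambda$* if there is a nondecreasing function $L:[0,\infty)\to[0,\Lambda]$ such that every edge has a decomposition
$$K_e(s,dt)=h_e(s,t)\,Q_e(s,dt),\qquad \mathrm e^{-(L(t)-L(s))}\le h_e(s,t)\le1\quad(s\le t),\tag{1}$$
where $Q_e$ is a FIFO kernel and $h_e$ is measurable. The *relaxed network* has the kernels $Q_e$, and its spread is denoted by $\bar\sigma$.

A FIFO edge satisfies (1) for every $L$, with $h_e=1$. A network has recurrence $0$ exactly when all its edges are FIFO.

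### 3.2 Examples

We begin with two kinds of FIFO edges.

**Example 1 (Time decay).** If $p_e$ is nonincreasing, so is $t\mapsto p_e(t)\mathbf 1\{t\le T\}$. Hence a decaying edge is FIFO for every delay distribution.

**Example 2 (Damped cycles).** Let the delay be exponential with rate $r$, and let
$$p(t)=\tfrac12\mathrm e^{-\kappa t}(1+\beta\cos\lambda t),\qquad \kappa>0,\quad 0<\beta\le\frac{\kappa}{r+\kappa}.$$
If $\beta\lambda>\kappa$, then $p$ increases on infinitely many intervals. The edge is nevertheless FIFO. For $s<T$ we have $\partial_sK(s,[0,T])=r\big(K(s,[0,T])-p(s)\big)$. This is nonpositive because
$$p(s)-K(s,[0,\infty))=\tfrac12\mathrm e^{-\kappa s}\Big(\frac{\kappa}{r+\kappa}+\beta\,\mathrm{Re}\,\frac{\mathrm e^{i\lambda s}(\kappa-i\lambda)}{r+\kappa-i\lambda}\Big)\ge0.$$

For many delay distributions, the recurrence can be bounded for arbitrary probabilities. Let $\bar p_e(t)=\sup_{t'\ge t}p_e(t')$, and use the convention $0/0=1$.

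**Proposition 1.** *Let $E'$ be a nonempty set containing all non-FIFO edges. Suppose that the delay of each $e\in E'$ has a density $f_e$ such that $f_e(\delta)\mathrm e^{r_e\delta}$ is nondecreasing for some $r_e>0$. Then the recurrence is at most*
$$\int_0^\infty\max_{e\in E'}\,r_e\Big(1-\frac{p_e(t)}{\bar p_e(t)}\Big)\,dt,\tag{2}$$
*provided that this integral is finite.*

*Proof.* Let $L(t)$ be the integral in (2) taken over $[0,t]$. Fix $e\in E'$ and drop the subscript.

We first split the delay. Let $g$ be the right-continuous version of $f(\delta)\mathrm e^{r\delta}$, extended by zero to $\delta<0$. Define the nonnegative measure $\nu(dy)=r^{-1}\mathrm e^{-ry}\,dg(y)$ on $[0,\infty)$. For almost every $\delta$,
$$\int_{[0,\delta]}r\mathrm e^{-r(\delta-y)}\,\nu(dy)=\mathrm e^{-r\delta}g(\delta)=f(\delta).$$
Integrating over $\delta$ shows that $\nu$ has mass one. Thus the delay is distributed as the sum of $Y\sim\nu$ and an independent exponential variable of rate $r$.

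Take an independent Poisson process with intensity $rp(t)/\bar p(t)$. Let $N(s)$ be its first point after $s+Y$, or $\infty$ if there is none. Define $Q(s,B)=\mathbb E[\bar p(N(s))\mathbf 1\{N(s)\in B\}]$. Since $N$ is nondecreasing and $\bar p$ is nonincreasing, $Q$ is FIFO.

Given $Y=y$, the measures $K(s,\cdot)$ and $Q(s,\cdot)$ are supported on $t\ge s+y$, with respective densities
$$rp(t)\,\mathrm e^{-r(t-s-y)}\qquad\text{and}\qquad rp(t)\exp\Big(-\int_{s+y}^t r\,\frac{p}{\bar p}\Big).$$
The first is the second multiplied by $\exp\big(-\int_{s+y}^tr(1-p/\bar p)\big)$, which lies in $[\mathrm e^{-(L(t)-L(s))},1]$. Averaging over $y$ preserves these bounds and gives (1). ∎

The hypothesis covers exponential, Pareto, and log-normal delays, as well as gamma delays of shape at least one.

**Example 3 (Arbitrary probabilities before a deadline).** In Proposition 1, suppose that $r_e\le r$ and that each $p_e$ is nonincreasing, for instance zero, after time $T$. Then the recurrence is at most $rT$. If also $p_e\ge(1-\beta)\bar p_e$ for all $e\in E'$, it is at most $\beta rT$.

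**Example 4 (Late opening).** Let $p(t)=\mathbf 1\{t\ge1\}$, and let the delay be exponential with rate $\Lambda>0$. By (2), a network made of such edges and decaying edges has recurrence at most $\Lambda$. This kernel satisfies $K(0,[0,2])=\mathrm e^{-\Lambda}K(1,[0,2])>0$.

### 3.3 Submodularity of the Influence Spread Function

A set function $\tau$ is *monotone* if $\tau(A)\le\tau(B)$ whenever $A\subseteq B$. It is *submodular* if $\tau(A\cup\{v\})-\tau(A)\ge\tau(B\cup\{v\})-\tau(B)$ whenever $A\subseteq B$ and $v\notin B$. A *coverage function* is a nonnegative combination of functions $A\mapsto\mathbf 1\{A\cap R\ne\emptyset\}$, and it has both properties. Our main result is the following.

**Theorem 1.** *For a TV-IC network of recurrence at most $\Lambda$, the function $\bar\sigma$ is a coverage function, and*
$$\mathrm e^{-\Lambda}\,\bar\sigma(A)\le\sigma(A)\le\bar\sigma(A)\qquad\text{for all }A\subseteq V.\tag{3}$$
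*The factor is optimal: for every $\Lambda>0$ and $\gamma'>\mathrm e^{-\Lambda}$, there is a TV-IC network of recurrence at most $\Lambda$ for which no submodular $\tau$ satisfies $\gamma'\tau\le\sigma\le\tau$.*

For a kernel $K$, a *$K$-network* is a network in which every edge is decaying or has kernel $K$. The next theorem shows that FIFO is exactly the condition needed to preserve submodularity.

**Theorem 2.** *The following are equivalent for a kernel $K$: (a) $K$ is FIFO; (b) $\sigma$ is monotone on every $K$-network; (c) $\sigma$ is submodular on every $K$-network.*

We first explain the idea. The proof in [14] begins by fixing the delays. This cannot work for Example 2, whose edge stops being FIFO once its delay is fixed. We instead couple the delay and the success jointly, through quantiles of $Q_e$.

The true process is then the relaxed process with some attempts canceled. Cancellations may alter activation times throughout the network, but they never make a vertex active earlier than in the relaxed process. Hence a fastest relaxed path that suffers no cancellation is followed at exactly its relaxed times. Along that path, the lower bounds in (1) telescope.

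### 3.4 Proofs of Theorems 1 and 2

For each edge, draw independent uniform numbers $x_e,y_e\in(0,1)$. Define
$$\varphi_e(s)=\min\{t: Q_e(s,[0,t])\ge x_e\},$$
with $\min\emptyset=\infty$ and $\varphi_e(\infty)=\infty$. On finite times, $\varphi_e(s)$ has distribution $Q_e(s,\cdot)$. We have $\varphi_e(s)\ge s$, and $\varphi_e$ is nondecreasing because $Q_e$ is FIFO. Next, define
$$\psi_e(s)=\begin{cases}\varphi_e(s)&\text{if }\varphi_e(s)<\infty\text{ and }y_e\le h_e(s,\varphi_e(s)),\\ \infty&\text{otherwise.}\end{cases}$$
By (1), $\psi_e(s)$ has distribution $K_e(s,\cdot)$ on finite times.

Let an attempt on $e$ started at time $s$ succeed at time $\psi_e(s)$, where $\infty$ means failure. The pair $(x_e,y_e)$ is inspected once and is independent of the preceding history, so this realizes the true process. Let $t_v\in[0,\infty]$ be the resulting activation times from a seed set $A$. They have two properties.

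- **(P1)** We have $t_v=0$ for $v\in A$, and $t_v\le\psi_e(t_u)$ for every edge $e=(u,v)$.
- **(P2)** If $t_v<\infty$, there is a simple path from $A$ to $v$ on which every edge $e=(u,u')$ satisfies $t_{u'}=\psi_e(t_u)$. We call such a path *tight*.

Using $\varphi_e$ in place of $\psi_e$ realizes the relaxed process. Its times $\bar t_v$ satisfy (P1) and (P2) with $\varphi_e$.

Choose a target $z\in V$ uniformly and independently, and write $\omega=(z,(x_e)_{e\in E})$. For a walk $P$, let $\varphi_P$ be the composition of the maps $\varphi_e$ along $P$. Define
$$D_v=\{s\in[0,\infty):\varphi_P(s)<\infty\text{ for some walk }P\text{ from }v\text{ to }z\},\qquad R=\{v:0\in D_v\}.$$
These sets depend only on $\omega$. Each $D_v$ is an *initial interval*, that is, a downward closed subset of $[0,\infty)$. In particular, $D_z=[0,\infty)$. Finally, let $F_\omega(A)=\Pr[t_z<\infty\mid\omega]$, so that $\sigma(A)=n\,\mathbb E[F_\omega(A)]$.

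**Lemma 1.** *The time $\bar t_v$ is the minimum of $\varphi_P(0)$ over walks $P$ from $A$ to $v$. Consequently, $\bar\sigma(A)=n\Pr[A\cap R\ne\emptyset]$.*

*Proof.* By (P1) and the monotonicity of the maps $\varphi_e$, induction along $P$ gives $\bar t_v\le\varphi_P(0)$. If $\bar t_v$ is finite, a tight path attains equality. Thus $\bar t_z<\infty$ if and only if $A\cap R\neq\emptyset$. ∎

**Lemma 2.** *If $A\cap R=\emptyset$, then $F_\omega(A)=0$. Otherwise, $F_\omega(A)\ge\mathrm e^{-\Lambda}$.*

*Proof.* A finite value of $\psi_e$ equals the corresponding value of $\varphi_e$. Hence a tight path $P$ of the true process ending at $v$ has $t_v=\varphi_P(0)$. By Lemma 1,
$$t_v\ge\bar t_v\qquad\text{for all }v.\tag{4}$$
This proves the first claim.

Suppose that $A\cap R\neq\emptyset$. Choose a tight path $v_0,\dots,v_j=z$ of the relaxed process, as a function of $\omega$ and $A$ only. Let $e_i=(v_{i-1},v_i)$ and $s_i=\bar t_{v_i}$. Consider the event that $y_{e_i}\le h_{e_i}(s_{i-1},s_i)$ for all $i$. The edges are distinct, so its probability given $\omega$ is
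$$\prod_{i=1}^jh_{e_i}(s_{i-1},s_i)\ge\mathrm e^{-(L(s_j)-L(s_0))}\ge\mathrm e^{-\Lambda}.$$

On this event, $t_{v_i}=s_i$ for all $i$. This holds for the seed $v_0$. If it holds for $i-1$, then (P1) gives $t_{v_i}\le\psi_{e_i}(s_{i-1})=s_i$, and (4) gives the reverse inequality. In particular, $z$ is activated. ∎

Lemmas 1 and 2 show that $\bar\sigma$ is a coverage function satisfying (3). The case $\Lambda=0$, together with Example 1, shows that (a) implies (b) and (c) in Theorem 2.

For the remaining claims, say that $K$ has a *reversal of ratio* $\gamma\in[0,1)$ if there are $s<s'$ and $T$ with
$$b:=K(s',[0,T])>0\qquad\text{and}\qquad K(s,[0,T])=\gamma b.$$
Every non-FIFO kernel has a reversal. The kernel of Example 4 has one of ratio $\mathrm e^{-\Lambda}$.

Let $X$ and $Y$ be disjoint sets of vertices without in-edges. A *gate* on $(X,Y)$ consists of a new entry vertex, a new exit vertex, and $M$ new leaves, connected as follows.

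- Each vertex of $X$ has an edge to the entry with delay $s$ and probability one.
- Each vertex of $Y$ has an edge to the entry with delay $s'$ and probability one.
- The entry has an edge to the exit with kernel $K$.
- The exit has an edge to each leaf with delay $0$ and probability $\mathbf 1\{t\le T\}$.

All edges other than the one with kernel $K$ are decaying. If the gate contains no seed, each leaf is activated with probability $b\cdot\mathrm{val}_{X,Y}(A)$, where
$$\mathrm{val}_{X,Y}(A)=\begin{cases}\gamma&\text{if }A\cap X\ne\emptyset,\\1&\text{if }A\cap X=\emptyset\text{ and }A\cap Y\ne\emptyset,\\0&\text{otherwise.}\end{cases}\tag{5}$$

**Lemma 3.** *Let $K$ have a reversal of ratio $\gamma$, and let $\gamma'>\gamma$. There is a $K$-network on which $\sigma$ is not monotone and no submodular $\tau$ satisfies $\gamma'\tau\le\sigma\le\tau$.*

*Proof.* Take one gate with $Y=\{v_0\}$ and $X=\{v_1,\dots,v_N\}$. Then $\sigma(\{v_0\})\ge bM$, while $\sigma(\{v_0,v_i\})\le\gamma bM+4$ for $i\ge1$. Thus $\sigma$ is not monotone for large $M$.

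Suppose that $\tau$ exists. By submodularity,
$$0\le\tau(X\cup Y)\le\tau(\{v_0\})+\sum_{i=1}^N\big(\tau(\{v_0,v_i\})-\tau(\{v_0\})\big).$$
Hence some $i\ge1$ has $\tau(\{v_0,v_i\})\ge(1-1/N)\tau(\{v_0\})\ge(1-1/N)bM$. It follows that $\gamma'(1-1/N)bM\le\gamma bM+4$, which is false for large $M$ and $N$. ∎

Applying Lemma 3 to Example 4 completes the proof of Theorem 1. Applying it with $\gamma'=1$ to any non-FIFO kernel completes the proof of Theorem 2.

## 4 Time-Varying LT Model with Recurrence

In the TV-LT model, an arrival through $e$ at time $t$ delivers a weight $q_e(t)\ge0$. A vertex $v$ becomes active when its accumulated weight exceeds an independent uniform threshold $\theta_v\in[0,1]$.

We allow any measurable $q_e$ such that the peak weights $q_e^*=\sup_tq_e(t)$ entering each vertex sum to at most one. For nonincreasing weights, this is the normalization of [14]. Edges with $q_e^*=0$ are deleted. The *recurrence* of the network is that of the TV-IC network with the same delays and with $p_e=q_e/q_e^*$.

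**Theorem 3.** *For such a TV-LT network of recurrence at most $\Lambda$, there is a coverage function $\bar\sigma$ satisfying (3).*

*Proof.* We use a live-edge description in the manner of [11]. Each vertex independently keeps at most one in-edge, choosing $e$ with probability $q_e^*$. The TV-IC process with probabilities $p_e$ is then run, and attempts on edges that were not kept fail. We claim that this process has the same distribution as the TV-LT process.

Fix the delays and handle arrivals one at a time. Suppose that $v$ is inactive after arrivals through $e_1,\dots,e_{j-1}$ and now receives one through $e_j$. Let $a_i$ be the value of $q_{e_i}$ at the $i$-th of these arrivals.

In the TV-LT process, the history reveals about $\theta_v$ only that $\theta_v\ge\sum_{i<j}a_i$. In the other process, the events "$e_i$ is kept and its attempt succeeds" are disjoint and have probabilities $a_i$. The history reveals about the choices at $v$ only that the first $j-1$ of these events failed. In both processes, therefore, $v$ becomes active now with conditional probability $a_j/(1-\sum_{i<j}a_i)$. This proves the claim.

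Apply Theorem 1 to each subgraph of kept edges and take the expectation. ∎

## 5 Approximation Algorithms

Throughout this section, the recurrence is at most $\Lambda$ and $\gamma=\mathrm e^{-\Lambda}$. We make the following *access assumption*: $\Lambda$ and the decompositions (1) are given, and it takes unit time to draw a uniform number, evaluate $\varphi_e$ or $h_e$, or compute $\varphi_e^{-1}(D)$ for an initial interval $D$. The last operation plays the role of inverting $p_e$ in [14].

We describe the algorithms for the TV-IC model. They also apply to the TV-LT networks of Sect. 4, once the kept edges are included in $\omega$ and the other edges are ignored.

### 5.1 Sketching Method

By Lemma 1, $R$ is a random *reverse influence (RI) set* of the relaxed network: given $z$, the probability that it meets a seed set equals the probability that this set activates $z$. We can therefore use the following result.

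**Theorem 4 (Tang et al. [17], with the correction in [3]).** *Suppose that a random RI set of a diffusion model can be generated in expected time $O(\mathrm{EPT})$, and let $\overline{\mathrm{OPT}}$ be the optimal spread of $k$ seeds in that model. For $\ell\ge1$, IMM finds a $(1-1/\mathrm e-\epsilon)$-approximation with probability at least $1-n^{-\ell}$, in expected time $O\big((\mathrm{EPT}/\overline{\mathrm{OPT}})(k+\ell)(n+m)\epsilon^{-2}\log n\big)$.*

### 5.2 RI Set Generation for the Relaxed Network

*Algorithm Description.* We adapt the reverse search of [14], using initial intervals as labels. These are totally ordered by inclusion.

**Algorithm 1.** RI set generation for a target $z$.

1. Set $D'_z=[0,\infty)$. All other labels $D'_v$ are implicitly empty.
2. While some unfinished vertex has a nonempty label, choose such a vertex $v$ with the largest label and mark it finished. For each edge $e=(u,v)$ with $u$ unfinished, draw $x_e$ and replace $D'_u$ by $D'_u\cup\varphi_e^{-1}(D'_v)$.
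3. Return the finished vertices.

*Theoretical Analysis.* From now on, $\overline{\mathrm{OPT}}$ refers to the relaxed network.

**Lemma 4.** *Algorithm 1 returns $R$. For a uniform target, its expected running time is $O((1+m/n)\,\overline{\mathrm{OPT}}\log n)$.*

*Proof.* Every update preserves $D'_u\subseteq D_u$, and $z$ is finished first with the correct label. Assume that all finished labels are correct, and let $D^*$ be the largest unfinished label. We claim that $D_v\subseteq D^*$ for every unfinished $v$.

Let $s\in D_v$, and follow a walk to $z$ that witnesses this. Let $u$ be its last unfinished vertex, reached at time $s_u\ge s$. The next edge $e=(u,u')$ has $\varphi_e(s_u)\in D_{u'}=D'_{u'}$. Thus $s_u\in D'_u\subseteq D^*$, and so $s\in D^*$. The claim implies that the next finished label is correct, and that no vertex of $R$ is unfinished at termination.

With a heap, each scanned edge costs $O(\log n)$. The in-edges of $v$ are scanned only if $v\in R$, which has probability $\bar\sigma(\{v\})/n\le\overline{\mathrm{OPT}}/n$. ∎

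**Theorem 5.** *For recurrence at most $\Lambda$ and under the access assumption, IMM with Algorithm 1 returns $k$ seeds $A$ with $\sigma(A)\ge\gamma(1-1/\mathrm e-\epsilon)\mathrm{OPT}$, with probability at least $1-n^{-\ell}$. Its expected running time is $O\big((k+\ell)(n+m^2/n)\epsilon^{-2}\log^2n\big)$.*

*Proof.* Apply Theorem 4 and Lemma 4 to the relaxed network. By (3), $\sigma(A)\ge\gamma\bar\sigma(A)$ and $\overline{\mathrm{OPT}}\ge\mathrm{OPT}$. ∎

### 5.3 Improving on the Sandwich Ratio

Theorem 5 pays the factors $\gamma$ and $1-1/\mathrm e$ separately. For every $\Lambda>0$ we can do better, because seeds outside $R$ cannot interfere with the target.

**Lemma 5.** *If $A\cap R=A'\cap R$, then $F_\omega(A)=F_\omega(A')$.*

*Proof.* Fix $\omega$ and all $y_e$. Let $t$ and $t'$ be the activation times from $A$ and $A'$. Call $v$ *bad* if $t_v\ne t'_v$ and $\min\{t_v,t'_v\}\in D_v$. Since $D_z=[0,\infty)$, it suffices to show that no vertex is bad.

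Otherwise, choose a bad vertex $v$ minimizing $\min\{t_v,t'_v\}$, and assume by symmetry that $t_v<t'_v$. Take a path to $v$ that is tight for $t$. For any edge $e=(u,u')$, the condition $\varphi_e(s)\in D_{u'}$ implies $s\in D_u$. Going backward along the path, we find that $t_u\in D_u$ for all its vertices $u$. Its first vertex thus lies in $A\cap R\subseteq A'$, so $t$ and $t'$ agree there.

Let $u'$ be the first vertex on the path where they disagree, and let $e=(u,u')$ be the preceding edge. By (P1), $t'_{u'}\le\psi_e(t'_u)=\psi_e(t_u)=t_{u'}$. Hence $t'_{u'}<t_{u'}\le t_v$ and $t'_{u'}\in D_{u'}$. So $u'$ is bad, contradicting the choice of $v$. ∎

Let $c_a=F_\omega(\{a\})$. By Lemma 2, $c_a\in[\gamma,1]$ for $a\in R$, and $c_a=0$ otherwise. Fix an integer $C\ge1$ and let $k'=Ck$. On the set $\Delta=\{\xi\in\mathbb R_{\ge0}^V:\sum_a\xi_a\le k'\}$, define the concave function
$$H(\xi)=n\gamma\;\mathbb E_\omega\Big[1-\exp\Big(-\frac1\gamma\sum_ac_a\xi_a\Big)\Big].$$

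**Algorithm 2.** Seed selection by concave maximization.

1. Find an approximate maximizer $\xi$ of $H$ over $\Delta$.
2. Make $k'$ independent draws. Each selects vertex $a$ with probability $\xi_a/k'$, and selects nothing with the remaining probability.
3. Return the set $A$ of selected vertices.

**Lemma 6.** *For every $\xi\in\Delta$, the set drawn in Step 2 satisfies $\mathbb E[\sigma(A)]\ge H(\xi)$.*

*Proof.* Fix $\omega$. Let $\mu=\sum_{a\in R}\xi_a$ and $\nu=\sum_{a\in R}\xi_a(c_a/\gamma-1)$. If some draw falls in $R$, then $F_\omega(A)\ge\gamma$ by Lemma 2. For $a\in R$, the event that exactly one draw falls in $R$ and equals $a$ has probability $\xi_a(1-\mu/k')^{k'-1}$. On this event, $F_\omega(A)=c_a$ by Lemma 5. Therefore
$$\frac{\mathbb E_A[F_\omega(A)]}{\gamma}\ge1-\Big(1-\frac\mu{k'}\Big)^{k'}+\nu\Big(1-\frac\mu{k'}\Big)^{k'-1}=1-\Big(1-\frac\mu{k'}\Big)^{k'-1}\Big(1-\frac\mu{k'}-\nu\Big).$$
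The last product is at most $\mathrm e^{-\mu-\nu}$. This is immediate if its second factor is negative, and follows from $1-y\le\mathrm e^{-y}$ otherwise. Since $\mu+\nu=\gamma^{-1}\sum_ac_a\xi_a$, averaging over $\omega$ proves the lemma. ∎

**Theorem 6.** *For recurrence at most $\Lambda$ and under the access assumption, Algorithm 2 can be implemented in time polynomial in $n$, $m$, $C$, and $1/\epsilon$ so that it returns at most $Ck$ seeds with*
$$\mathbb E[\sigma(A)]\ge(\rho_C-\epsilon)\,\mathrm{OPT},\qquad\rho_C=\gamma\big(1-\mathrm e^{-C\min\{2,1/\gamma\}}\big).$$

*Proof.* Let $A^*$ be an optimal set of at most $k$ seeds, and let $\xi^*$ be $C$ times its indicator vector. We claim that for every $\omega$,
$$\gamma\Big(1-\exp\Big(-\frac C\gamma\sum_{a\in A^*}c_a\Big)\Big)\ge\rho_C\,F_\omega(A^*).$$
There are three cases.

- If $A^*\cap R=\emptyset$, both sides vanish.
- If $A^*\cap R=\{a\}$, then $F_\omega(A^*)=c_a$ by Lemma 5. By concavity in $c_a\in[0,1]$, the left side is at least $c_a\gamma(1-\mathrm e^{-C/\gamma})\ge\rho_Cc_a$.
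- If $|A^*\cap R|\ge2$, the left side is at least $\gamma(1-\mathrm e^{-2C})\ge\rho_C$.

Hence $H(\xi^*)\ge\rho_C\,\mathrm{OPT}$.

It remains to implement Step 1. The function of $\omega$ and $\xi$ that is averaged in $H$, including the factor $n\gamma$, takes values in $[0,n]$. It is $n$-Lipschitz in the quantity $\sum_ac_a\xi_a$. So rounding each coordinate of $\xi$ down to a multiple of $\epsilon/n^2$ changes it by at most $\epsilon$, and there are at most $(1+k'n^2/\epsilon)^n$ rounded points. By Hoeffding's inequality [10] and a union bound, the average over $O(n^3\epsilon^{-2}\log(nk'/\epsilon))$ samples of $\omega$ is within $O(\epsilon)$ of $H$ on all of $\Delta$, with probability at least $1-\epsilon$.

For each sample, estimate every $c_a$ by simulating the process from $\{a\}$ with fresh numbers $y_e$. Polynomially many simulations make all these errors at most $\epsilon/(nk')$, with probability at least $1-\epsilon$. This adds at most $\epsilon$ to the error in $H$.

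The resulting explicit function is concave and has partial derivatives in $[0,n]$. Projected gradient ascent maximizes it over $\Delta$ to within $\epsilon$ in polynomial time. Since $\mathrm{OPT}\ge1$, Lemma 6 gives $\mathbb E[\sigma(A)]\ge(\rho_C-O(\epsilon))\mathrm{OPT}$. Rescaling $\epsilon$ completes the proof. ∎

## 6 Hardness of Approximation

We now show that a loss is unavoidable for every kernel that is not FIFO.

**Theorem 7.** *Fix a kernel $K$ with a reversal of ratio $\gamma\in[0,1)$, an integer $C\ge1$, and $\epsilon>0$. On $K$-networks, it is NP-hard to find*

*(a) at most $Ck$ seeds with spread at least $(\gamma+\epsilon)\mathrm{OPT}$;*

*(b) at most $k$ seeds with spread at least $\Big(1-\dfrac1{\mathrm e}-(1-\mathrm e^{-1/2})^2\,\dfrac{1-\gamma}{1+\gamma}+\epsilon\Big)\mathrm{OPT}$.*

*No randomized polynomial-time algorithm meets either bound in expectation unless $\mathrm{NP}=\mathrm{RP}$.*

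Some restriction on recurrence is thus necessary for any constant ratio. Indeed, an edge with delay $1$ and probability $\mathbf 1\{t\ge2\}$ has a reversal of ratio $0$.

### 6.1 Two Tests for Label Cover

A *label cover* instance consists of a biregular bipartite graph with sides $U$ and $W$, alphabets $\Sigma_U$ and $\Sigma_W$, and a map $\pi_{uw}:\Sigma_U\to\Sigma_W$ on each edge. A labeling *satisfies* the edge $uw$ if $\pi_{uw}$ maps the label of $u$ to the label of $w$.

**Theorem 8 ([1, 15]; see [8] for regularity).** *For every $\eta>0$, there are alphabets of constant size for which it is NP-hard to distinguish instances where some labeling satisfies all edges (YES) from instances where every labeling satisfies at most an $\eta$ fraction of the edges (NO).*

Fix a perfect square $d\ge4$, and set $J=Cd^2$, $\eta=1/(d^3J^2)$, and $k=|U|$. Both tests below choose a uniform $w\in W$ and independent uniform neighbors $u_1,\dots,u_d$ of $w$. By biregularity, each $u_i$ is uniform in $U$. Write $\pi_i=\pi_{u_iw}$. Each test outputs disjoint sets $X,Y\subseteq U\times\Sigma_U$.

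*Test (a).* Mark each element of $\Sigma_W$ independently with probability $1/\sqrt d$. Let $X$ contain all pairs $(u_i,\alpha)$, $1\le i\le d$, with $\pi_i(\alpha)$ marked. Let $Y$ contain all pairs $(u_1,\alpha)$ with $\pi_1(\alpha)$ unmarked.

*Test (b).* Give each element of $\Sigma_W$ a uniform index in $\{1,\dots,d\}$ and mark it with probability $1/2$, all independently. If $\pi_i(\alpha)$ has index $i$, put $(u_i,\alpha)$ in $X$ when $\pi_i(\alpha)$ is marked, and in $Y$ when it is not.

For $S\subseteq U\times\Sigma_U$, let $\mathrm{val}_a(S)$ and $\mathrm{val}_b(S)$ be the expectations of (5) under the two tests. Define
$$\Gamma(j)=\gamma+(1-\gamma)\mathrm e^{-j/2}-\mathrm e^{-j},$$
which is nonnegative for $j\ge0$.

**Lemma 7.** *In a YES instance, some $S$ of size $k$ has $\mathrm{val}_a(S)\ge1-1/\sqrt d$ and $\mathrm{val}_b(S)=(1+\gamma)/2$. In a NO instance, $\mathrm{val}_a(S)\le\gamma+1/\sqrt d+2/d$ whenever $|S|\le Ck$, and $\mathrm{val}_b(S)\le\Gamma(1)+3/d$ whenever $|S|\le k$.*

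*Proof.* In a YES instance, let $S$ consist of the vertices of $U$ paired with their labels in a satisfying labeling. The labels of $u_1,\dots,u_d$ all project to the label of $w$. In both tests, (5) equals $\gamma$ if that label is marked and $1$ otherwise. This proves the first claim.

Now consider a NO instance and a set $S$ with $|S|\le Ck$. Let $S_u=\{\alpha:(u,\alpha)\in S\}$ and $B_i=\pi_i(S_{u_i})$. Call the tuple $(w,u_1,\dots,u_d)$ *clean* if the sets $B_i$ are pairwise disjoint.

*Most tuples are clean.* Label each $u$ by a uniform element of $S_u$. Label each $w$ by choosing a uniform neighbor $u'$ and projecting a fresh uniform element of $S_{u'}$. Use arbitrary labels when these sets are empty. The expected fraction of satisfied edges is at most $\eta$, and it is at least
$$J^{-2}\Pr\big[\,|S_{u_1}|\le J,\ |S_{u_2}|\le J,\ B_1\cap B_2\ne\emptyset\,\big].$$
Also, $\Pr[|S_{u_i}|>J]\le C/J$ by Markov's inequality. Hence a tuple fails to be clean with probability at most $dC/J+d^2J^2\eta=2/d$.

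*Test (a).* The value (5) exceeds $\gamma$ only if $S$ meets $Y$ and misses $X$. For a clean tuple, this has probability at most
$$\mathbf 1\{B_1\ne\emptyset\}\prod_{i=2}^d\Big(1-\frac{\mathbf 1\{B_i\ne\emptyset\}}{\sqrt d}\Big).$$
Fix $w$, and let $\mu$ be the fraction of its neighbors $u$ with $S_u\neq\emptyset$. The expectation of the displayed quantity over all $u_1,\dots,u_d$ is
$$\mu\Big(1-\frac\mu{\sqrt d}\Big)^{d-1}\le\mu\,\mathrm e^{-\mu(d-1)/\sqrt d}\le\frac{\sqrt d}{\mathrm e(d-1)}\le\frac1{\sqrt d}.$$
Adding the probability of an unclean tuple gives the bound on $\mathrm{val}_a$.

*Test (b).* Let $|S|\le k$ and $j=\frac1d\sum_i|B_i|$, so that $\mathbb E[j]\le1$. For a clean tuple, $S$ misses $X$ with probability $(1-\frac1{2d})^{jd}$ and misses $X\cup Y$ with probability $(1-\frac1d)^{jd}$. The conditional expectation of (5) is therefore
$$\gamma+(1-\gamma)\Big(1-\frac1{2d}\Big)^{jd}-\Big(1-\frac1d\Big)^{jd}\le\Gamma(j)+\frac1d.$$
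Here we used $0\le\mathrm e^{-1/d}-(1-\frac1d)\le\frac1{2d^2}$, which gives $\mathrm e^{-j}-(1-\frac1d)^{jd}\le jd\,\mathrm e^{-j+1/d}/(2d^2)\le1/d$. Since $\Gamma\ge0$, we obtain $\mathrm{val}_b(S)\le\mathbb E[\Gamma(j)]+3/d$.

Let $j_0=2\ln\frac2{1-\gamma}$, which exceeds $1$. Differentiation shows that $\Gamma$ is increasing and concave on $[0,j_0]$ and decreasing afterward. Its tangent at $1$ thus has nonnegative slope and lies above $\Gamma$ on all of $[0,\infty)$. Hence $\mathbb E[\Gamma(j)]\le\Gamma(1)+\Gamma'(1)(\mathbb E[j]-1)\le\Gamma(1)$. ∎

### 6.2 Proof of Theorem 7

Use Test (a) for part (a), and Test (b) with $C=1$ for part (b). Write $\mathrm{val}$ for the corresponding expectation. Since $d$ and the alphabets are constant, the test can be described by a polynomially long list of equally likely outcomes $(X,Y)$.

Create a vertex for each element of $U\times\Sigma_U$. Attach the same number of gates for each outcome in the list, and let $N$ be the total number of gates. The result is a $K$-network.

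Let $|A|\le Ck$ and $S=A\cap(U\times\Sigma_U)$. At most $Ck$ gates contain a seed, and at most $Ck+2N$ active vertices are not leaves. By (5),
$$\Big|\frac{\sigma(A)}{bMN}-\mathrm{val}(S)\Big|\le\frac{CkM+Ck+2N}{bMN}.$$
The right side is at most $1/d$ when $M$ is a large enough constant and $N$ exceeds a large enough constant multiple of $k$. The network has polynomial size.

As $d\to\infty$, the ratio of the NO bound to the YES bound in Lemma 7 tends to $\gamma$ for Test (a). For Test (b), it tends to
$$\frac{2\Gamma(1)}{1+\gamma}=1-\frac1{\mathrm e}-(1-\mathrm e^{-1/2})^2\,\frac{1-\gamma}{1+\gamma}.$$

Fix $d$ sufficiently large in terms of $\epsilon$. On a YES instance, a seed set meeting the guarantee in the theorem then has $\mathrm{val}(S)$ above the NO bound by a positive constant. We can compute $\mathrm{val}(S)$ to any fixed accuracy in polynomial time, so this distinguishes the two cases of Theorem 8.

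If the guarantee holds only in expectation, then $\mathrm{val}(S)\in[0,1]$ exceeds the NO bound by a constant with constant probability on YES instances. It never does so on NO instances. This gives $\mathrm{NP}=\mathrm{RP}$. ∎

### 6.3 Comparison with the Algorithms

**Corollary 1.** *Fix $\Lambda>0$ and consider TV-IC networks of recurrence at most $\Lambda$ under the access assumption. Assume $\mathrm{NP}\ne\mathrm{RP}$.*

*(a) The supremum of the expected ratios achievable in polynomial time with $O(k)$ seeds is exactly $\mathrm e^{-\Lambda}$.*

*(b) With $k$ seeds, the ratio $\rho_1$ of Theorem 6 is at least $0.79$ times every constant expected ratio achievable in polynomial time.*

*Proof.* Apply Theorem 7 to Example 4, whose decomposition is explicit and whose reversal has ratio $\gamma=\mathrm e^{-\Lambda}$. Part (a) follows because $\rho_C\to\gamma$ as $C\to\infty$.

For part (b), no ratio above $\min\{\gamma,1-1/\mathrm e\}$ is achievable. If $\gamma\le1-1/\mathrm e$, then $\rho_1/\gamma\ge1-\exp(-\mathrm e/(\mathrm e-1))>0.79$. Since $\rho_1$ is increasing in $\gamma$, larger values of $\gamma$ give $\rho_1>0.79\,(1-1/\mathrm e)$. ∎

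## 7 Conclusions

We extended the submodularity theorem of Ohsaka et al. to influence that may rise again. In the TV-IC model, FIFO kernels are exactly those that preserve submodularity alongside decaying edges, and every other kernel makes some ratio below $1-1/\mathrm e$ NP-hard. When the recurrence is at most $\Lambda$, the spread stays within the optimal factor $\mathrm e^{-\Lambda}$ of a coverage function, whatever the size of the network.

Several questions remain. With a budget of $k$ seeds, our upper and lower bounds differ by a constant factor. Our optimality and hardness results concern the TV-IC model only, and better ratios may be possible for TV-LT. Finally, the guarantees are useful only when $\Lambda$ is moderate, so it would be valuable to estimate the integral (2) from real cascades.

## References

1. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**(3), 501–555 (1998)
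2. Borgs, C., Brautbar, M., Chayes, J., Lucier, B.: Maximizing social influence in nearly optimal time. In: SODA, pp. 946–957 (2014)
3. Chen, W.: An issue in the martingale analysis of the influence maximization algorithm IMM. In: CSoNet (2018)
4. Chen, W.: The local-to-global AD-k conjecture is resolved. arXiv:2609.16663 (2026)
5. Cheng, J., Adamic, L.A., Kleinberg, J.M., Leskovec, J.: Do cascades recur? In: WWW, pp. 671–681 (2016)
6. Dughmi, S., Roughgarden, T., Yan, Q.: From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In: STOC (2011)
7. Erkol, Ş., Mazzilli, D., Radicchi, F.: Effective submodularity of influence maximization on temporal networks. Phys. Rev. E **106**, 034301 (2022)
8. Feige, U.: A threshold of ln n for approximating set cover. J. ACM **45**(4), 634–652 (1998)
9. Gayraud, N.T.H., Pitoura, E., Tsaparas, P.: Diffusion maximization in evolving social networks. In: COSN, pp. 125–135 (2015)
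10. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**(301), 13–30 (1963)
11. Kempe, D., Kleinberg, J., Tardos, É.: Maximizing the spread of influence through a social network. In: KDD, pp. 137–146 (2003)
12. Lu, W., Chen, W., Lakshmanan, L.V.S.: From competition to complementarity: comparative influence diffusion and maximization. PVLDB **9**(2), 60–71 (2015)
13. Mossel, E., Roch, S.: On the submodularity of influence in social networks. In: STOC, pp. 128–134 (2007)
14. Ohsaka, N., Yamaguchi, Y., Kakimura, N., Kawarabayashi, K.: Maximizing time-decaying influence in social networks. In: ECML PKDD (2016)
15. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**(3), 763–803 (1998)
16. Seddighin, S.: Maximizing social influence in almost linear time. arXiv:2609.36236 (2026)
17. Tang, Y., Shi, Y., Xiao, X.: Influence maximization in near-linear time: a martingale approach. In: SIGMOD, pp. 1539–1554 (2015)
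18. Wellman, M.P., Ford, M., Larson, K.: Path planning under time-dependent uncertainty. In: UAI, pp. 532–539 (1995)
19. Zhang, Z.: Budget-independent influence maximization in nearly linear time. arXiv:2609.23604 (2026)
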